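# A Linear-Load Convergence Theorem for the Straight-Through Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary weights are usually trained by predicting with the signs of a real latent vector and applying all updates to that vector. For one neuron this rule is the clipped perceptron, or straight-through training with the hinge loss. It has not been known whether the rule can fit a number of random patterns proportional to the number of weights, and simulations have suggested that it needs exponential time. We prove that, for a universal constant $\alpha_0>0$, it fits $m\le\alpha_0N$ Gaussian patterns with $N$ binary weights after $O(m)$ updates. This holds for every order of presentation and needs no injected noise. As $m/N\to0$, the rule attains the largest possible margin up to a factor $1-o(1)$. The proof bounds the local times of Gaussian walks uniformly over all ways of reordering and repeating their steps. For arbitrary bounded patterns, we show that the margin needed for convergence in every order is $N^{2/3}$, up to a logarithmic factor.

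**Keywords:** straight-through estimator, binary perceptron, mistake bounds, local time, chaining

## 1. Introduction

Networks with one or two bits per weight are cheap to store and evaluate, but a small gradient step cannot move a discrete weight. The standard remedy is the straight-through estimator (Bengio et al., 2013; Courbariaux et al., 2015). Each discrete weight is the rounding of a real latent variable. Gradients are computed at the rounded weights and accumulated in the latent ones. The same mechanism appears in neuroscience as a model of binary synapses with hidden states (Baldassi et al., 2007).

The first test of a learning rule is whether it can train a single neuron. With real weights, the perceptron convergence theorem (Novikoff, 1962) settles this. With binary weights its proof breaks down, because latent variables can oscillate about zero and undo earlier progress. Since $N$ bits can store at most $O(N)$ random labels, the natural benchmark is a number of patterns proportional to $N$. Does the straight-through rule converge at any such load?

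### 1.1 Contributions

We answer this question for the Gaussian storage problem.

- Theorem 2 shows that the deterministic rule fits $m\le\alpha_0N$ patterns in $O(m)$ updates, even if an adversary who sees the data chooses the order. Both orders of magnitude are optimal, and the margin is asymptotically optimal as $m/N\to0$. The theorem allows mini-batches of fixed size and general monotone quantizers. Corollary 5 extends it to two-layer networks.
- Theorem 10 bounds the time that the latent variables spend near any level, simultaneously for all update sequences. This estimate is the main technical result.
- Theorem 6 treats arbitrary bounded patterns. There a margin of order $N^{2/3}$, up to a logarithm, is needed and suffices. For Gaussian patterns, Theorem 2 operates at margins of order $N^{1/2}$.

## 2. Notation

The letters $C,c$ denote positive universal constants that may differ between occurrences, and $A\lesssim B$ means $A\le CB$. We put $[m]=\{1,\dots,m\}$, $z_+=\max(z,0)$ and $\operatorname{sign}(0)=1$. The matrix $X\in\mathbb R^{m\times N}$ has rows $x_i$, called patterns, and columns $X_j$. We call it *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Labels are absorbed into the patterns, so $q$ classifies $x_i$ correctly when its margin $\langle q,x_i\rangle$ is positive. The ratio $m/N$ is the *load*.

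A *word* is a sequence $\omega=(i_1,\dots,i_n)$ of *letters* in $[m]$. Its count vectors are $u_t=e_{i_1}+\dots+e_{i_t}\in\mathbb R^m$, and its *energy* is $\|u_n\|_2^2$. Counts are nonnegative integers, so
$$n\le\|u_n\|_2^2,\qquad n\le\sqrt m\,\|u_n\|_2,\qquad \|u_t-u_{t'}\|_2^2\ge|t-t'|.\tag{1}$$
For functions on $\mathbb R$, the symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote Lebesgue norms.

## 3. Background

The binary perceptron problem asks for $q\in\{-1,1\}^N$ with $\langle q,x_i\rangle\ge\kappa\sqrt N$ for all $i$. For $\kappa=0$, Krauth and Mézard (1989) predicted that solutions exist up to load about $0.83$. Ding and Sun (2019) and Huang (2024) proved matching bounds under numerical conditions.

Finding a solution is harder. The sign of the sum of the patterns works only for $m\lesssim N/\log N$. Kim and Roche (1998) reached load $0.005$ with a multistage majority algorithm, which Abbe et al. (2022) extended to other margins. Li, Schramm and Zhou (2024) reached load $0.1$ by following a linear program with discrepancy rounding. They also attained the asymptotically optimal load $(1-o(1))\,2/(\pi\kappa^2)$ as $\kappa\to\infty$. These algorithms freeze coordinates in stages and use all the patterns at each stage. They do not describe a rule that learns from one example at a time.

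Baldassi et al. (2007) studied such rules numerically on random $\pm1$ patterns. They noted that the perceptron convergence proof is unavailable for discrete weights. For the clipped perceptron they reported convergence times exponential in $N$ at every load tested, and they obtained fast convergence by adding a reinforcement step. Senn and Fusi (2005) proved convergence for a different, stochastic rule, under a separation condition that random patterns violate at linear load.

The optimization literature gives guarantees of another kind. The convex bounds of Li et al. (2017) have an error floor set by the quantization grid, and Bai et al. (2019) give an example of nonconvergence. Ajanthan et al. (2021) and Dockhorn et al. (2021) interpret latent weights as dual variables, which is the viewpoint behind the potential in Lemma 1. Jeong et al. (2025) analyze a network with a planted binary teacher. They show that $O(N^2)$ samples suffice for the averaged iterates to identify the teacher, and $O(N^4)$ for the iterates to visit it. To our knowledge, no earlier result shows that the straight-through rule terminates at linear load.

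Our estimates for one fixed word adapt the Fourier and local nondeterminism methods of Berman (1969, 1973), surveyed by Geman and Horowitz (1980). The additional difficulties here are that steps may repeat and that the word may depend on the data.

## 4. Algorithm and Intuition

Fix a quantizer $Q$, applied coordinatewise, a batch size $b$, a target $\kappa$, and an initial vector $\theta^0\in\mathbb R^N$. At step $k$, choose a nonempty set $I_k$ of at most $b$ indices and update as follows:
$$\langle Q(\theta^{k-1}),x_i\rangle\le\kappa\sqrt N\ \text{ for all }i\in I_k,\qquad \theta^k=\theta^{k-1}+\sum_{i\in I_k}x_i.\tag{2}$$
Each added pattern counts as one *update*. A *run* is any sequence of permitted choices. It stops when every margin exceeds $\kappa\sqrt N$.

This is straight-through stochastic gradient descent on the hinge loss, with unbounded latent variables and a constant step size rescaled to one. Presentations that cause no update are omitted. The clipped perceptron is the case $Q=\operatorname{sign}$, $b=1$, $\kappa=0$.

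We call $(Q,\theta^0)$ *admissible* if $Q:\mathbb R\to[-1,1]$ is nondecreasing, $Q(z)=\operatorname{sign}(z)$ for $|z|>\sqrt m$, and $\|\theta^0\|_1\le N\sqrt m$. This includes binary, ternary and multilevel quantizers. Put $\Phi(z)=\int_0^zQ$, and let $\nu$ be the Stieltjes measure of $Q$, which has total mass $2$.

**Lemma 1.** *For admissible $Q$ and all $z,\xi\in\mathbb R$, we have $|z|-2\sqrt m\le\Phi(z)\le|z|$ and*
$$Q(z)\,\xi\ \ge\ \Phi(z+\xi)-\Phi(z)-|\xi|\,\nu\big([z-|\xi|,z+|\xi|]\big).$$

*Proof.* The first claim follows by integrating $Q$. For the second, note that $|Q(v)-Q(z)|\le\nu([z-|\xi|,z+|\xi|])$ for every $v$ between $z$ and $z+\xi$. ∎

For $Q=\operatorname{sign}$, summing Lemma 1 gives a discrete version of Tanaka's formula. The total margin of the patterns used for updates is at least the growth of $\|\theta\|_1$, minus a charge for the time that coordinates spend near zero. Updates occur only at small margins. A run must therefore stop once the growth is well above the charge.

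The charge can dominate. Split the coordinates into equal halves and take the two patterns $(\frac12\mathbf 1,\pm\mathbf 1)$. A binary vector with margin about $N/4$ exists. Yet from $\theta^0=0$ the clipped perceptron errs on the two patterns alternately forever, while the second half of $\theta$ moves between $0$ and $-\mathbf 1$.

At the other extreme, take a fixed sequence of $n$ distinct Gaussian patterns. Each coordinate is then a random walk, and it spends about $\sqrt n$ steps near zero. If a charge of $O(N\sqrt n)$ held for actual runs, we would be done, because $\|X^Tu_n\|_1$ is at least of order $Nn/\sqrt m$. However, an actual run repeats patterns and selects them by looking at $X$. There are $m^n$ possible words, and a direct union bound over them costs a factor $\log m$ in the load. Most of our work goes into avoiding this loss.

## 5. Main Results

The results for Gaussian patterns follow from Theorem 10, which is proved in Section 8.

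**Theorem 2.** *Let $\varepsilon\in(0,1)$, $b\in\mathbb N$ and $R=(2b/\varepsilon)^C$. Let $X$ be Gaussian with $m\le N/R^2$. With probability at least $1-C/N$, the following holds simultaneously for all admissible $(Q,\theta^0)$ and all*
$$\kappa\le(1-\varepsilon)\sqrt{\frac{2N}{\pi m}}.$$
*Every run of (2) stops after at most $Rm$ updates. Its final weights $q=Q(\theta)$ satisfy $\langle q,x_i\rangle>\kappa\sqrt N$ for all $i$.*

*Proof.* Apply Theorem 10 with $M=R^2m$. Suppose that a run makes more than $Rm$ updates. By (1), its count vector eventually has norm greater than $\sqrt M$. Take the longest initial sequence of batches whose count vector $u$ satisfies $\|u\|_2\le\sqrt M$. Then $\|u\|_2>\sqrt M-b\ge(1-b/R)\sqrt M$. By (2) and (1), these batches satisfy
$$\sum_k\langle Q(\theta^{k-1}),\theta^k-\theta^{k-1}\rangle\le\kappa\sqrt N\,\|u\|_1\le(1-\varepsilon)\sqrt{2/\pi}\,N\|u\|_2.$$
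Comparing with Theorem 10(b) gives
$$\varepsilon\sqrt{2/\pi}\,(1-b/R)\lesssim b^3R^{-2c_0}.$$
This is false when the exponent in the definition of $R$ is large enough. ∎

Taking $\varepsilon=1/2$ and $b=1$ gives the universal load $\alpha_0$ for the clipped perceptron. Under cyclic presentation every pass but the last makes an update, so the running time is polynomial.

**Remark 3.** The constant $2/\pi$ is optimal. With probability tending to one, every $q\in[-1,1]^N$ satisfies
$$\min_i\langle q,x_i\rangle\le\frac1m\Big\|\sum_ix_i\Big\|_1=(1+o(1))\sqrt{\frac{2N}{\pi m}}\,\sqrt N.$$
Thus (2) attains the same large-margin capacity as the algorithm of Li, Schramm and Zhou (2024).

**Remark 4.** Order $m$ updates are necessary. Let $\theta^0=0$, $Q=\operatorname{sign}$ and $\kappa\ge0$. There are at most $(11e)^{m/10}$ count vectors with $\|u\|_1\le m/10$. For each of them, at least $9m/10$ patterns are independent of $\operatorname{sign}(X^Tu)$. The probability that any of these vectors gives a solution is at most $(11e)^{m/10}2^{-9m/10}\le e^{-m/4}$.

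The result extends to a hidden layer through homogeneity, which Brutzkus et al. (2018) used in the same way for real weights. Fix an integer $b\ge1$ and signs $v_r$, and consider the leaky ReLU network
$$F(z)=\sum_rv_r\,\sigma(\langle Q(\theta_r),z\rangle),\qquad \sigma(t)=\max(t,t/b).$$
The data are independent $z_i\sim\mathcal N(0,I_N)$ with fixed labels $y_i\in\{-1,1\}$. On a mistake $y_iF(z_i)\le0$, the straight-through step of size $b$ adds $v_ry_iz_i$ to each $\theta_r$. It does so $b$ times if the preactivation of unit $r$ is nonnegative, and once otherwise.

**Corollary 5.** *Let $R=(2b)^C$ and $m\le N/R^2$. With probability at least $1-C/N$, this rule makes at most $Rm$ mistakes, for every width, every order, and all admissible initial vectors.*

*Proof.* Let $X$ have rows $y_iz_i$. Apply Theorem 10 to $X$ and $-X$, with $M=R^2m$. If there are more than $Rm$ mistakes, stop at the last moment when their count vector $u$ satisfies $\|u\|_2\le\sqrt M/b$. The count vector of each unit lies coordinatewise between $u$ and $bu$, so its norm is between $\sqrt M(1/b-1/R)$ and $\sqrt M$.

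For our choice of $R$, the sum in Theorem 10(b) is then positive for every unit. By homogeneity of $\sigma$, the total of these sums equals the sum of $b\,y_iF(z_i)$ over the mistakes. That is nonpositive, a contradiction. ∎

Without random patterns, a larger margin is needed, even if the initialization is random.

**Theorem 6.** *Let $x_1,\dots,x_m\in[-1,1]^N$, and suppose that some $w\in[-1,1]^N$ satisfies $\langle w,x_i\rangle\ge\gamma N>0$ for all $i$. Run (2) with $Q=\operatorname{sign}$, $b=1$, $\kappa\sqrt N=\gamma N/2$, and $\theta^0$ uniform on $[-B,B]^N$.*

*(a) If $\gamma^3N\ge C\log(2m)$ and $B=32/\gamma$, then with probability at least $1-e^{-c\gamma N}$ every run stops within $256/\gamma^2$ updates.*

*(b) If $N$ is even, $\gamma N>2$ and $\gamma^3N\le2^{-10}$, there is such a data set, with $m=N+3$, that has a binary solution and the following property. For every $B>0$, with probability at least $1-Ce^{-c\gamma^2N}$, some run never stops.*

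*Proof.* (a) The potential $\|\theta\|_1-\langle w,\theta\rangle$ is nonnegative and starts at or below $2BN$. By Lemma 1, an update changes it by at most
$$-\gamma N/2+2\,\#\{j:|\theta_j|\le1\}.$$
Fix a word of length $n=\lfloor256/\gamma^2\rfloor+1$. Let $Z_j\in[0,1]$ be the fraction of its steps before which $|\theta_j|\le1$. The $Z_j$ are independent with means at most $1/B$. Hence
$$\mathbb P\Big(\sum_jZ_j\ge\gamma N/8\Big)\le e^{(e-1)N/B-\gamma N/8}\le e^{-\gamma N/16}.$$
The hypothesis permits a union bound over all $m^n$ words. Outside the exceptional event, a run of length $n$ would end with potential at most $2BN-n\gamma N/4<0$.

(b) Split $[N]$ into equal halves $I$ and $J$. Take the patterns $(2\gamma\mathbf 1_I,z)$ with
$$z\in\{\pm\tfrac12e_j:j\in J\}\cup\{\mathbf 1_J,\,-\mathbf 1_J,\,-\tfrac12\mathbf 1_J\}.$$
The vector $w=(\mathbf 1_I,0)$ has margin $\gamma N$. Filling $J$ with balanced signs gives a binary vector with margin at least $\gamma N-1>\gamma N/2$.

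Put $k=\lceil\gamma N\rceil$ and $s_0=\sum_{j\in J}\operatorname{sign}(\theta^0_j)$. Chernoff bounds give the following three facts with the stated probability.

- Each of $[0,8\gamma B)$ and $[-8\gamma B,0)$ contains at least $k$ of the values $\theta^0_j$, $j\in J$.
- $|s_0|\le\gamma N/4$.
- $\sum_{j\in I}\operatorname{sign}(\theta^0_j+B/8)\le N/8$.

By the last fact, after $t\le B/(16\gamma)$ updates the coordinates in $I$ contribute at most $\gamma N/4$ to each margin. At such times every update with $z=\pm e_j/2$ is permitted. Use these updates to move $k$ coordinates from the first interval into $[0,\frac12)$ and $k$ from the second into $[-\frac12,0)$. No sign in $J$ changes, and the number of updates is at most $32k\gamma B\le64\gamma^2NB\le B/(16\gamma)$.

The update with $z=-\frac12\mathbf 1_J$ is now permitted. After it, the signs in $J$ sum to at most $s_0-2k$. The coordinates in $I$ never contribute more than $\gamma N$, so the pattern with $z=\mathbf 1_J$ has negative margin. Adding that pattern makes the signs in $J$ sum to at least $s_0+2k$, and then the pattern with $z=-\mathbf 1_J$ has negative margin. Adding this one restores the previous values on $J$, so the last two updates can alternate forever. ∎

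We close this section by describing the proof of Theorem 10. We split the occupation density of each latent coordinate into dyadic spatial scales and measure each piece in the supremum norm. This norm ignores the starting point of the walk. We can therefore cut a word into blocks and take a union bound over each block separately, without paying for its history. At a scale $\tau$ times finer than the range of the walk, the order of the letters matters only coarsely, and the entropy per letter is $O(\log\tau)$. The piece itself is smaller by a power of $\tau$, so the contributions of the scales are summable.

## 6. Future Work

Our $\alpha_0$ is extremely small. We do not improve the largest load known for polynomial-time algorithms, and our theorem is compatible with slow convergence at the loads simulated by Baldassi et al. (2007). The true threshold of (2) remains to be found. The case of $\pm1$ patterns is also open: repeated letters can confine the walks to sparse lattices, and our smoothing estimates then fail. Finally, the load in Corollary 5 is proportional to the input dimension. For wide networks one would like it to be proportional to the total number of weights.

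## 7. Proofs: Supporting Lemmata

We collect standard facts about Gaussian matrices and two deterministic facts about words.

**Lemma 7.** *Let $X$ be Gaussian with $m\le N$. With probability at least $1-C/N$:*

1. *$\|X\|_{\mathrm{op}}\le3\sqrt N$;*
2. *$\|X^Tu\|_1\ge\big(\sqrt{2/\pi}\,N-2\sqrt{Nm}-N^{3/4}\big)\|u\|_2$ for all $u\in\mathbb R^m$;*
3. *$\sum_j\cosh^p(X_{ij})\le CN$ for all $i$ and all $1\le p\le1002$.*

*Proof.* The first claim is the usual singular value bound (Vershynin, 2018).

For the second, symmetrization and contraction bound the mean of $\sup_{\|u\|_2=1}(\sqrt{2/\pi}\,N-\|X^Tu\|_1)$ by $2\sqrt{Nm}$. This supremum is $\sqrt N$-Lipschitz in $X$ for the Frobenius norm. By Gaussian concentration, it exceeds its mean by $N^{3/4}$ with probability at most $e^{-\sqrt N/2}$.

For the third, it suffices to take $p=1002$, since $\cosh\ge1$. Markov's inequality for the fourth central moment gives failure probability $C/N^2$ in each row. ∎

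**Lemma 8.** *If $1\le E\le M$, a word of energy at most $M$ can be cut into at most $3M/E$ consecutive pieces of energy at most $E$.*

*Proof.* Repeatedly remove the longest prefix of energy at most $E$. Any two consecutive pieces together have energy greater than $E$. Energy is superadditive under concatenation, because counts are nonnegative. There are therefore at most $2M/E+1$ pieces. ∎

The next lemma says that count vectors cannot stay near a subspace of low dimension. It replaces independence of increments.

**Lemma 9.** *Let $T$ be a set of times whose letters each occur at most $K$ times in $\omega$, where $K\ge1$. Let $V\subset\mathbb R^m$ be an affine subspace of dimension at most $p-1$. For $y\ge1$,*
$$\#\{t\in T:\operatorname{dist}(u_t,V)\le y\}\le18Kpy^2.$$

*Proof.* Project onto the coordinates of the letters used at times in $T$. This increases neither distances nor dimension. List the times being counted in increasing order. Keep the first and every $\ell$-th one after it, where $\ell=\lceil8y^2\rceil\le9y^2$. If $k+1$ times are kept, the list has at most $(k+1)\ell$ entries.

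Let $d_1,\dots,d_k$ be the differences of consecutive kept, projected count vectors. They are nonnegative integer vectors with $\|d_a\|_1\ge\ell$, and each coordinate of their sum is at most $K$. Each $d_a$ is within $2y$ of the direction space of $V$. If $\Pi$ projects onto that space, then
$$\|\Pi d_a\|_2^2\ge\|d_a\|_2^2-4y^2\ge\|d_a\|_1/2.$$
For any unit vector $v$, the Cauchy–Schwarz inequality gives
$$\sum_a\frac{\langle d_a,v\rangle^2}{\|d_a\|_1}\le\sum_a\sum_id_{a,i}v_i^2\le K.$$
Summing over an orthonormal basis of the range of $\Pi$ yields $k/2\le K(p-1)$. Hence $k+1\le2Kp$. ∎

## 8. Proofs: Core Lemmata

We first prove Theorem 10 from a uniform estimate at one scale, Lemma 11. That estimate rests on Lemmas 12–14, which concern a single fixed word and are proved last.

For a word $\omega$ of length $n$, a vector $g\in\mathbb R^m$ and a scale $h\ge1$, define
$$S_t=\langle u_t,g\rangle,\qquad a_t=\cosh(g_{i_t}),\qquad P_h(y)=\frac h{h^2+y^2},\qquad \psi_h=P_h-P_{2h},$$
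$$L_h(y)=\sum_{t=1}^na_tP_h(S_t-y),\qquad D_h=\|L_h-L_{2h}\|_\infty.$$
Thus $L_h$ is a weighted occupation density of the walk, smoothed at scale $h$. We add the arguments $(\omega,g)$ when needed. For $T\subset[n]$, let
$$f_T(y)=\sum_{t\in T}a_t\psi_h(S_t-y),\qquad U_T=\frac1h\sup_y\#\{t\in T:|S_t-y|\le h/2\}.$$
Then $D_h=\|f_{[n]}\|_\infty$, and we write $U=U_{[n]}$.

We have $|\psi_h|\le P_h\le1/h$ and $|\psi_h'|\lesssim h^{-2}$. Covering $\mathbb R$ by intervals of length $h$ shows that $\sum_{t\in T}P_h(S_t-y)\le C_1U_T$ for a universal $C_1$. Consequently, for every $A>0$,
$$\|f_T\|_\infty\le C_1AU_T+\frac1h\sum_{t\in T}(a_t-A)_+.\tag{3}$$

**Theorem 10.** *Let $X$ be Gaussian, let $m\le M\le N$, and put $c_0=1/8000$. With probability at least $1-C/N$, both of the following hold.*

*(a) Every word $\omega$ of energy at most $M$ satisfies*
$$\sum_{j=1}^N\|L_1(\omega,X_j)\|_\infty\lesssim N\sqrt M\,(m/M)^{c_0}.$$

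*(b) Let $(Q,\theta^0)$ be admissible. Let $I_1,I_2,\dots$ be any finite sequence of nonempty multisets of at most $b$ indices each, whose total count vector $u$ satisfies $\|u\|_2^2\le M$. Put $\theta^k=\theta^{k-1}+\sum_{i\in I_k}x_i$. Then*
$$\sum_k\langle Q(\theta^{k-1}),\theta^k-\theta^{k-1}\rangle\ \ge\ \sqrt{2/\pi}\,N\|u\|_2-Cb^3N\sqrt M\,(m/M)^{c_0}.$$

*Proof.* We work on the events of Lemmas 7 and 11.

(a) Let $H$ be the largest power of two not exceeding $(mM)^{1/4}$. Then
$$\|L_1\|_\infty\le\|L_H\|_\infty+\sum_{h=1,2,4,\dots,\ h<H}D_h.$$
By Lemma 7(3) and (1), the first term sums over the columns to at most $CNn/H\lesssim N\sqrt M(m/M)^{1/4}$. By Lemma 11, the other terms contribute at most
$$CN\sqrt M\,(H/\sqrt M)^{1/2000}\le CN\sqrt M\,(m/M)^{c_0}.$$

(b) Write the batches one after another as a word $\omega$. Fix a column $g=X_j$ and a batch. Let $z$ be the value of the $j$-th latent coordinate before the batch, and let $\xi$ be its increment. Choose a time $t$ in the batch that maximizes $G=|g_{i_t}|$. Then $|\xi|\le bG$ and $|\theta^0_j+S_t-z|\le bG$. For every $y$,
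$$|\xi|\,\mathbf 1\{|z-y|\le|\xi|\}\le bG\,\frac{1+4b^2G^2}{1+(\theta_j^0+S_t-y)^2}\lesssim b^3a_tP_1(\theta^0_j+S_t-y).$$
Sum over the batches and integrate against $\nu(dy)$. The error terms of Lemma 1 in coordinate $j$ then total at most $Cb^3\|L_1(\omega,X_j)\|_\infty$. Part (a) bounds their sum over $j$.

The increments of $\Phi$ telescope. By Lemma 1 and admissibility, their sum over all coordinates is at least
$$\|\theta^0+X^Tu\|_1-2N\sqrt m-\|\theta^0\|_1\ge\|X^Tu\|_1-4N\sqrt m.$$
By Lemma 7(2), this is at least $\sqrt{2/\pi}\,N\|u\|_2-CN\sqrt M(m/M)^{1/4}$. ∎

**Lemma 11.** *Let $X$ be Gaussian and $m\le M\le N$. With probability at least $1-C/N$, every word $\omega$ of energy at most $M$ and every power of two $h\in[1,\sqrt M]$ satisfy*
$$\sum_{j=1}^ND_h(\omega,X_j)\lesssim N\sqrt M\,(h/\sqrt M)^{1/2000}.$$

*Proof.* The deterministic estimates below use the event of Lemma 7. Fix $h$ and set
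$$\tau=\sqrt M/h,\qquad \zeta=\tau^{1/1000},\qquad s=\sqrt M/\zeta^2,\qquad \rho=s/h=\zeta^{998}.$$
Lemma 7(3) always gives $\sum_jD_h\lesssim NM/h=N\sqrt M\,\tau$. We may therefore assume $\zeta\ge2$.

*Cutting and sorting.* By Lemma 8, cut $\omega$ into at most $3\zeta^4$ *blocks* of energy at most $s^2$. The function $L_h-L_{2h}$ of $\omega$ is a sum of translates of the corresponding functions of the blocks. So $D_h$ of $\omega$ is at most the sum of $D_h$ over its blocks, each viewed as a word in its own right.

Put $w=\max(1,h/\tau^2)$. Cut each block into at most $3s^2/w^2\le3\tau^6$ *windows* of energy at most $w^2$, and sort the letters within each window. If $w=1$, the windows are single letters and nothing changes.

Otherwise, sorting matches each time $t$ with a time $t'$ in the same window that carries the same letter. Let $d_t$ be the difference between the old count vector at $t$ and the new one at $t'$. Its entries are bounded in absolute value by the counts of the window, so $\|d_t\|_2\le w$. Summed over blocks and columns, the change in $D_h$ is at most
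$$\frac C{h^2}\sum_t\sum_j\cosh(X_{i_tj})\,|\langle d_t,X_j\rangle|\lesssim\frac{MNw}{h^2}=\frac{N\sqrt M}\tau.\tag{4}$$
Here we used the Cauchy–Schwarz inequality in $j$ and parts 1 and 3 of Lemma 7.

*Counting.* Let $\mathcal W$ be the set of words of energy at most $s^2$ that are concatenations of at most $k=\lfloor3\tau^6\rfloor$ nondecreasing words. This set does not depend on $X$, and it contains every sorted block. A member is determined by a multiset of at most $\ell=\lfloor s^2\rfloor$ elements of $[m]\times[k]$. Since $m/\ell\le2\zeta^4$,
$$\log|\mathcal W|\le\log\binom{mk+\ell}\ell\lesssim s^2\log\tau\le N\zeta^{-4}\log\tau.\tag{5}$$

*Concentration.* Fix a word in $\mathcal W$ and let $g\sim\mathcal N(0,I_m)$. Define
$$Y(g)=\Lambda^{-1}\min\{D_h,\ C_1\zeta U\},\qquad \Lambda=C_2\,\zeta s\log^2\tau.$$
By Lemma 12(b), a large universal $C_2$ ensures $\mathbb Ee^{3Y}\le2$. By Lemma 14, $\mathbb EY\lesssim\rho^{-1/100}$. Therefore
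$$\mathbb Ee^Y-1\le\mathbb E[Ye^Y]\le(\mathbb EY)^{1/2}(\mathbb Ee^{3Y})^{1/2}\lesssim\rho^{-1/200}\le\zeta^{-4}.$$
The columns are independent, so $\mathbb E\exp(\sum_jY(X_j))\le\exp(CN\zeta^{-4})$. Markov's inequality and (5) now give
$$\sum_jY(X_j)\lesssim N\zeta^{-4}\log\tau\quad\text{for all words in }\mathcal W,\tag{6}$$
except with probability $\exp(-N\zeta^{-4})\le e^{-\sqrt N}$.

*Summation.* By (3), each sorted block satisfies $D_h\le\Lambda Y+h^{-1}\sum_t(a_t-\zeta)_+$. By (6), the first terms sum over all blocks and columns to at most
$$C\zeta^4\cdot\Lambda\cdot N\zeta^{-4}\log\tau\lesssim N\sqrt M\,\zeta^{-1}\log^3\tau.$$
For the second terms, use $(a-\zeta)_+\le a^{1002}\zeta^{-1001}$ and Lemma 7(3). Their total is at most $CNMh^{-1}\zeta^{-1001}=CN\sqrt M/\zeta$.

Adding (4) and using $\log^3\tau\lesssim\zeta^{1/2}$ proves the bound for this $h$. A union bound over the at most $1+\log_2N$ scales finishes the proof. ∎

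In the remaining lemmas, $\omega$ is a fixed word of energy at most $s^2$, the vector $g$ is standard Gaussian, $h\ge1$, and $\rho=s/h\ge2$.

**Lemma 12.** *Let $p\ge1$.*

*(a) Suppose that $|T|\le r\le s^2$, and that each letter used at a time in $T$ occurs at most $K$ times in $\omega$, where $K\ge1$. Then $(\mathbb EU_T^p)^{1/p}\lesssim\sqrt{Krp\log\rho}$.*

*(b) We have $(\mathbb EU^p)^{1/p}\lesssim s\sqrt p\,\log^2\rho$.*

*Proof.* (a) First let $p\ge2$ be an integer. Then
$$(hU_T)^p\le\sum_{t_1,\dots,t_p\in T}\ \prod_{k=2}^p\mathbf 1\{|S_{t_k}-S_{t_1}|\le h\}.$$
Given the preceding differences, $S_{t_k}-S_{t_1}$ is Gaussian. Its conditional standard deviation is $\operatorname{dist}(u_{t_k},V)$, where $V$ is the affine hull of $u_{t_1},\dots,u_{t_{k-1}}$. The conditional probability of the $k$-th event is thus at most $\min\{1,h/\operatorname{dist}(u_{t_k},V)\}$. For every such $V$, Lemma 9 gives
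$$\begin{aligned}\sum_{t\in T}\min\Big\{1,\frac h{\operatorname{dist}(u_t,V)}\Big\}&=\int_h^\infty\frac h{y^2}\,\#\{t\in T:\operatorname{dist}(u_t,V)\le y\}\,dy\\&\le h\int_0^\infty\min\{18Kp,\ r/y^2\}\,dy\le9h\sqrt{Kpr}.\end{aligned}$$
Sum over $t_p,t_{p-1},\dots,t_1$ in turn. Since $r/h\le\rho\sqrt r$, we obtain
$$\mathbb EU_T^p\le\frac rh\big(9\sqrt{Kpr}\big)^{p-1}\le\rho\,\big(9\sqrt{Kpr}\big)^p.$$
For general $p\ge1$, use this bound with the exponent $\lceil p+\log\rho\rceil$, together with monotonicity of moments.

(b) For each integer $k\ge0$ with $2^k<\rho$, consider the times whose letter has total count in $[2^k,2^{k+1})$. There are at most $s^2/2^k$ of them, so part (a) bounds their contribution by $Cs\sqrt{p\log\rho}$. There are $O(\log\rho)$ such classes. The remaining times number at most $s^2/\rho=sh$, and so they contribute at most $s$ to $U$. The triangle inequality completes the proof. ∎

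**Lemma 13.** *If $|T|\le r$, then*
$$\mathbb E\|f_T\|_\infty\lesssim\sqrt r,\qquad \mathbb E\|f_T\|_2^2\lesssim rh,\qquad \mathbb E\|f_T'\|_2^2\lesssim r/h.$$

*Proof.* Put $Z(\lambda)=\sum_{t\in T}a_te^{\mathrm i\lambda S_t}$. The Fourier representation of $P_h$ gives
$$f_T(y)=\frac12\int\big(e^{-h|\lambda|}-e^{-2h|\lambda|}\big)Z(\lambda)\,e^{-\mathrm i\lambda y}\,d\lambda.$$
The factor in parentheses lies between $0$ and $h|\lambda|e^{-h|\lambda|}$. For $v,d\in\mathbb R^m$,
$$\big|\mathbb Ee^{\langle v,g\rangle+\mathrm i\lambda\langle d,g\rangle}\big|=e^{\|v\|_2^2/2-\lambda^2\|d\|_2^2/2}.$$
Expand the hyperbolic cosines, and take $v=\pm e_{i_t}\pm e_{i_{t'}}$ and $d=u_t-u_{t'}$. By (1),
$$\mathbb E|Z(\lambda)|^2\le e^2\sum_{t,t'\in T}e^{-\lambda^2|t-t'|/2}\lesssim r(1+\lambda^{-2}).$$
Since $h\ge1$, it follows that $\mathbb E\|f_T\|_\infty\lesssim\sqrt r\int h(1+|\lambda|)e^{-h|\lambda|}\,d\lambda\lesssim\sqrt r$. For $k=0,1$, Plancherel's identity gives
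$$\mathbb E\|f_T^{(k)}\|_2^2\lesssim r\int h^2\lambda^{2k}(1+\lambda^2)e^{-2h|\lambda|}\,d\lambda\lesssim rh^{1-2k}.\qquad∎$$

Lemma 13 yields $\mathbb ED_h\lesssim s$ at every scale, which is not summable over scales. We gain a power of $\rho$ by showing that distant parts of the word rarely have peaks at the same place.

**Lemma 14.** *We have $\mathbb ED_h\lesssim s\rho^{-1/100}$.*

*Proof.* Put $\eta=\rho^{1/100}$. By Lemma 13 we may assume $\eta\ge2$. Let $K=\lceil\eta^2\rceil$ and $r=\lceil s^2/\eta^{12}\rceil$, so that $r\le2s^2/\eta^{12}\le s^2$.

Call a time *light* if its letter occurs at most $K$ times in $\omega$. There are at most $s^2/K$ other times. By Lemma 13, they contribute at most $Cs/\eta$ to $\mathbb ED_h$.

Divide the light times, in order, into groups $T_1,T_2,\dots$ of size $r$, with the last possibly smaller. There are at most $2\eta^{12}$ groups. Write $f_k=f_{T_k}$, and call $k$ and $l$ *far* if $|k-l|\ge2K+2$. At each $y$, compare every $|f_k(y)|$ with the largest of these values. This gives
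$$\Big\|\sum_kf_k\Big\|_\infty\le(4K+3)\max_k\|f_k\|_\infty+\sum_{k<l\text{ far}}\|f_kf_l\|_\infty^{1/2}.\tag{7}$$

For the first term, apply (3) with $A=\eta$. Lemma 12(a) with $p=\log\rho$ gives
$$\mathbb E\max_kU_{T_k}\lesssim(2\eta^{12})^{1/p}\sqrt{Kr}\,\log\rho\lesssim s\eta^{-5}\log\rho.$$
The weights have all moments, so $\mathbb E(a_t-\eta)_+\lesssim\eta^{-103}$. Hence $h^{-1}\sum_{t=1}^n\mathbb E(a_t-\eta)_+\lesssim s\rho\,\eta^{-103}=s\eta^{-3}$. The first term of (7) therefore has mean at most
$$C\eta^2\big(s\eta^{-4}\log\rho+s\eta^{-3}\big)\lesssim s/\eta.$$

Now fix a far pair $k<l$. At least $(2K+1)r$ light times lie between $T_k$ and $T_l$. The letters used in $T_k\cup T_l$ account for at most $2Kr$ times in the whole word. So at least $r$ of the intermediate light times carry letters that are not used in $T_k\cup T_l$. Call these letters *fresh*.

A fresh letter cannot occur between the first and last times of $T_k$, because every light time in that range belongs to $T_k$. The same holds for $T_l$. Condition on the coordinates of $g$ that are not fresh. Then $f_k$ and $f_l$ are random translates of two fixed functions. The difference of their shifts is Gaussian with variance at least $r$, so its density is at most $r^{-1/2}$. By Fubini's theorem,
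$$\mathbb E\big[\|f_kf_l\|_2^2\ \big|\ \text{non-fresh coordinates}\big]\le r^{-1/2}\|f_k\|_2^2\,\|f_l\|_2^2.$$
The norms on the right do not depend on the shifts. The same inequality holds with either factor replaced by its derivative. Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 13 then give
$$\mathbb E\|f_kf_l\|_2\lesssim r^{3/4}h,\qquad \mathbb E\|(f_kf_l)'\|_2\lesssim r^{3/4}.$$
Using $\|\varphi\|_\infty^2\le2\|\varphi\|_2\|\varphi'\|_2$, we conclude that
$$\mathbb E\|f_kf_l\|_\infty^{1/2}\lesssim r^{3/8}h^{1/4}\le s\rho^{-1/4}=s\eta^{-25}.$$
There are at most $4\eta^{24}$ pairs, so the second term of (7) also has mean at most $Cs/\eta$. ∎
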